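\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\Fl}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lb}{\boldsymbol{\ell}}
\newcommand{\lbh}{\hat{\boldsymbol{\ell}}}
\newcommand{\lh}{\hat{\ell}}
\newcommand{\ib}{\mathbf{1}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\reg}{\mathrm{R}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\combwm}{\textnormal{\textsc{CombWM}}}
\newcommand{\comband}{\textnormal{\textsc{ComBand}}}

\title{Simple Regret Analysis of an Adversarial Combinatorial Bandit
Algorithm via One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \combwm, the algorithm of Sakaue, Ishihata, and Minato for the
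adversarial combinatorial multi-armed bandit (CMAB) problem. Depending on a
parameter, its regret after $T$ rounds is $O(T^{2/3})$ with high probability,
or $O(\sqrt{T})$ in expectation against each fixed super arm. The existing
proof of the first bound controls three martingales with the Azuma--Hoeffding
and Bennett inequalities. We instead bound the exponential moment of the regret
itself, by a short induction that needs no regret decomposition and no
martingale concentration theorem. Markov's inequality then gives the first
bound and Jensen's inequality gives the second. The algorithm and the
assumptions are unchanged, and the constants are at least as good as the
original ones.
\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a player repeatedly picks one of
several arms and learns only the cost of that arm. In the {\it adversarial
combinatorial multi-armed bandit} (CMAB) problem, the player picks a {\it super
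arm}, such as the edge set of a path in a network, and learns only its total
cost. The costs are set by an adversary who may react to earlier choices.
Sakaue, Ishihata, and Minato~\cite{sakaue} proposed for this problem the
algorithm \combwm, a variant of \comband~\cite{comband} that does not need to
know the number of rounds $T$ and can be run on a decision diagram. Their main
theorem bounds its regret by $O(T^{2/3})$ with high probability. A companion
theorem gives an $O(\sqrt{T})$ bound in expectation for another parameter value.

The main difficulty in the analysis is that the algorithm works with estimated
losses, whereas the theorem is about true losses. The proof in~\cite{sakaue}
therefore splits the regret into three sums: the regret under the estimated
losses, the estimation error for the player, and the estimation error for the
competing super arm. Each sum has its own lemma and its own martingale. The
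first is handled by the Azuma--Hoeffding inequality, and the other two by
Bennett's inequality after separate range and variance calculations. The bound
in expectation takes another decomposition and two more lemmas.

In this paper, we replace these five lemmas and both concentration theorems with
one lemma. Exponential weights do not change when the scores of all super arms
are shifted by the same amount, and so we may shift them until the score of the
competing super arm equals the {\it true} regret against it. We then follow a
small power of the total weight. The inequality of arithmetic and geometric
means bounds its growth in one round by an average of exponentials, whose
expectation can be read off from the first two moments of the loss estimates.
This bounds the exponential moment of the regret, and both theorems follow. In
particular, we never have to study the fluctuations of the player's estimated
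loss or of the second-order term of the weight update.

\section{Related work}

Exponential weighting of unbiased loss estimates originates with
Exp3~\cite{auer}, and it was extended to linear and combinatorial decision sets
in~\cite{price,comband}. The three-sum argument described above is due to Braun
and Pokutta~\cite[Section~4]{braun}, and it was adapted to \combwm\
in~\cite{sakaue}.\footnote{Theorem and lemma numbers of~\cite{sakaue} refer to
the arXiv version of July 2017.} These are the works closest to ours, and we
know of no other proof of the high-probability bound for \combwm.
High-probability bounds of order $\sqrt{T}$, up to logarithmic factors, are
known for algorithms that add a bias to the loss
estimates~\cite{bacchiocchi,bartlett,zimmert}. Those results do not cover
\combwm, whose estimates are unbiased.

Several ingredients of our proof come from earlier studies. Dani and
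Hayes~\cite{dani} analyzed their algorithm for the ordinary MAB by adding the
true regret to the logarithmic potential of the weights, and then applied a
Bernstein-type martingale inequality. The logarithm of our potential is such a
sum, up to normalization. Foster et al.~\cite{foster} designed an algorithm
around a one-round exponential moment of the estimates, averaged over the
weights and taken at the learning rate. Applying Markov's inequality directly to
an exponential supermartingale is standard for bandits~\cite{auer,neu}, and so
is the use of power means for decreasing learning rates~\cite{gyorfi}, which
also appears in~\cite{sakaue}. What we add is the observation that these ideas
give the whole analysis of \combwm\ once they are joined by Eq.~\eqref{eq:key}
below, which lets us take the exponential moment at a parameter far smaller than
the learning rate.

\section{Adversarial CMAB}

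We here fix the setting, which is that of~\cite{sakaue}. Let $E=\{1,\dots,d\}$
be the set of arms, and let $\Fl\subseteq 2^E$ be a {\it decision set} of
$K:=|\Fl|$ super arms, at least one of which is non-empty. We write
$\ib_X\in\{0,1\}^d$ for the indicator vector of $X\subseteq E$. In round $t$,
the adversary selects a hidden loss vector $\lb_t\in\R^d$ such that
$\ell_t(X):=\lb_t^\top\ib_X$ lies in $[-1,1]$ for all $X\in\Fl$. The player
draws $X_t\in\Fl$ from a distribution $p_t$ determined by past observations, and
sees only $c_t:=\ell_t(X_t)$.

The adversary may be randomized and {\it adaptive}: $\lb_t$ may depend on
everything that happened before round $t$, but not on $X_t$. Thus $X_t$ has
distribution $p_t$ under the conditional expectation
$\E_t[\cdot]:=\E[\,\cdot\mid X_1,\dots,X_{t-1},\lb_1,\dots,\lb_t]$. The
adversary is {\it oblivious} if it selects all loss vectors before the play
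starts. The regret against $X\in\Fl$ and the regret are
\[
\reg_T(X):=\sum_{t=1}^T\big(c_t-\ell_t(X)\big)
\qquad\text{and}\qquad
\reg_T:=\max_{X\in\Fl}\reg_T(X).
\]

\section{Algorithm and regret bounds}

Let $u$ be the uniform distribution over $\Fl$, and let
$U:=\E_{X\sim u}[\ib_X\ib_X^\top]$. We denote the rank of $U$ by $r\le d$ and
its least positive eigenvalue by $\lambda$. We also set
$L:=\max_{X\in\Fl}\|\ib_X\|_2$ and $\kappa:=L^2/\lambda$. Since
$r\lambda\le\tr(U)\le L^2$, we have $1\le r\le\kappa$. Given $\alpha>0$,
\combwm\ (Algorithm~\ref{alg}) uses the exploration rates and learning rates
\[
\gamma_t:=\frac{t^{-1/\alpha}}{2},\qquad \eta_t:=\frac{\gamma_t}{\kappa}.
\]
Both decrease with $t$ and are at most $1/2$.

\begin{algorithm}[ht]
\caption{\combwm$(\alpha,\Fl)$ of~\cite{sakaue}}\label{alg}
\begin{algorithmic}[1]
\STATE $\wt_{1,i}\gets1$ for all $i\in E$
\FOR{$t=1,2,\dots$}
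\STATE Let $q_t$ be the distribution over $\Fl$ with
$q_t(X)\propto\prod_{i\in X}\wt_{t,i}$
\STATE Draw $X_t$ from $p_t:=(1-\gamma_t)q_t+\gamma_tu$ and observe $c_t$
\STATE $\lbh_t\gets c_tP_t^+\ib_{X_t}$, where $P_t^+$ is the pseudo-inverse of
$P_t:=\E_{X\sim p_t}[\ib_X\ib_X^\top]$
\STATE $\wt_{t+1,i}\gets\wt_{t,i}^{\,\eta_{t+1}/\eta_t}
\exp(-\eta_{t+1}\lh_{t,i})$ for all $i\in E$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We prove the following guarantees for every $\Fl$, every adaptive adversary, and
every $T\ge1$. Versions with finer leading constants are stated in
Sections~\ref{sec:highprob} and~\ref{sec:expect}.

\begin{thm}\label{thm:highprob}
For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\combwm$(\alpha=3,\Fl)$ satisfies
\[
\reg_T\le\bigg(3+11\sqrt{\frac{L^2}{\lambda}\ln\frac{K}{\delta}}\bigg)T^{2/3}.
\]
\end{thm}

\begin{thm}\label{thm:expect}
For any $X\in\Fl$, \combwm$(\alpha=2,\Fl)$ satisfies
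\[
\E[\reg_T(X)]\le\bigg(4+\frac{2L^2\ln K}{\lambda}\bigg)\sqrt{T}.
\]
If the adversary is oblivious, the same bound holds for $\E[\reg_T]$.
\end{thm}

Because $L^2/\lambda\ge1$, Theorem~\ref{thm:highprob} implies the bound
$O\big(\big(\frac{d\lambda}{L^2}
+\sqrt{\frac{L^2}{\lambda}\ln\frac{K+2}{\delta}}\,\big)T^{2/3}\big)$
of~\cite[Theorem~1]{sakaue}, and it shows that the term $d\lambda/L^2$ can be
dropped.

Theorem~\ref{thm:expect} bounds the same quantity as the detailed statement
proved in~\cite[Theorem~6]{sakaue}. The short statement
\cite[Theorem~2]{sakaue} is phrased for $\E[\reg_T]$ without restricting the
adversary, and in that generality it is false. In the supplementary material we
show that an adaptive adversary can force $\E[\reg_T]=\Omega(T^{3/4})$. That
example plays no part in the proofs of the above theorems.

\section{Preliminaries for the proofs}

We write $\lh_t(Y):=\lbh_t^\top\ib_Y$, and all sums over $Y$ range over $\Fl$.
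Step~6 subtracts $\lh_{t,i}$ from $\eta_t^{-1}\ln\wt_{t,i}$ to produce
$\eta_{t+1}^{-1}\ln\wt_{t+1,i}$, and hence
\begin{equation}\label{eq:q}
q_t(Y)\propto\exp\Big(-\eta_t\sum_{s<t}\lh_s(Y)\Big).
\end{equation}
The power series of $e^x$ gives
\begin{equation}\label{eq:exp}
e^x\le1+x+(e-2)x^2\qquad(|x|\le1).
\end{equation}
We also need the usual properties of the estimates~\cite{comband,sakaue}, whose
proof we include.

\begin{lem}[Basic results]\label{lem:basic}
For any $t$ and $X\in\Fl$, we have
\[
|\lh_t(X)|\le\frac1{\eta_t},\quad
\E_t[\lh_t(X)]=\ell_t(X),\quad
\E_t[\lh_t(X)^2]\le\frac1{\eta_t},\quad
\sum_Yq_t(Y)\,\E_t[\lh_t(Y)^2]\le\frac{r}{1-\gamma_t}.
\]
\end{lem}

\begin{proof}
The range of both $P_t$ and $U$ is the span of $\{\ib_Y\mid Y\in\Fl\}$, and
$P_t-\gamma_tU$ is positive semidefinite. Hence $P_tP_t^+\ib_X=\ib_X$, and
$|\ib_Y^\top P_t^+\ib_X|\le L^2/(\gamma_t\lambda)=1/\eta_t$ for all $X,Y\in\Fl$.
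As $|c_t|\le1$, this gives the first claim. From
$\E_t[\ib_{X_t}\ib_{X_t}^\top]=P_t$ we obtain the next two:
\[
\E_t[\lh_t(X)]=\lb_t^\top P_tP_t^+\ib_X=\ell_t(X),\qquad
\E_t[\lh_t(X)^2]\le\ib_X^\top P_t^+P_tP_t^+\ib_X
=\ib_X^\top P_t^+\ib_X\le\frac1{\eta_t}.
\]
The last claim follows from $q_t\le p_t/(1-\gamma_t)$ and
$\sum_Yp_t(Y)\ib_Y^\top P_t^+\ib_Y=\tr(P_t^+P_t)=r$.
\end{proof}

Our bounds are expressed with the following deterministic quantities:
\[
a_t:=2\gamma_t+\frac{(e-2)r\eta_t}{1-\gamma_t},\quad
v_t:=\big(1+\eta_t^{-1/2}\big)^2,\quad
A_T:=\frac{\ln K}{\eta_T}+\sum_{t=1}^Ta_t,\quad
V_T:=\sum_{t=1}^Tv_t.
\]
Since $1/(1-\gamma_t)\le1+2\gamma_t$ and $r\le\kappa$, we have
\begin{equation}\label{eq:a}
a_t\le\Big(2+\frac{(e-2)r}{\kappa}\Big)\gamma_t+2\gamma_t^2\le4\gamma_t.
\end{equation}

\section{Proof for the high-probability regret bound}\label{sec:highprob}

We prove Theorem~\ref{thm:highprob} together with the following detailed
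version. It implies~\cite[Theorem~5]{sakaue}, which has $d$, $7$, $K+2$, and
$o(T^{2/3})$ in place of $r$, $6$, $K$, and $O(\sqrt{T})$.

\begin{thm}\label{thm:highprobdetail}
For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\combwm$(\alpha=3,\Fl)$ satisfies
\[
\reg_T\le\bigg(\frac{3r(e-2)\lambda}{4L^2}+\frac32
+L\sqrt{\frac{6}{\lambda}\ln\frac{K}{\delta}}\bigg)T^{2/3}+O(\sqrt{T}),
\]
where the hidden constant depends only on $\Fl$ and $\delta$.
\end{thm}

All our upper bounds come from the next lemma, which holds for every $\alpha>0$.

\begin{lem}\label{lem:main}
For any $X\in\Fl$ and $0<\beta\le\eta_T/4$, we have
\[
\E\big[e^{\beta\reg_T(X)}\big]\le e^{\beta A_T+\beta^2V_T}.
\]
\end{lem}

\begin{proof}
We define a shift, the shifted scores, and a potential by
\[
y_t:=c_t+\lh_t(X)-\ell_t(X),\quad
D_t(Y):=\sum_{s\le t}\big(y_s-\lh_s(Y)\big),\quad
M_t(\eta):=\bigg(\frac1K\sum_Ye^{\eta D_t(Y)}\bigg)^{\beta/\eta}.
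\]
Then $D_T(X)=\reg_T(X)$. Since the shift does not depend on $Y$,
Eq.~\eqref{eq:q} gives $q_t(Y)\propto e^{\eta_tD_{t-1}(Y)}$.

Fix $t\le T$ and let $\theta:=\beta/\eta_t\le1/4$. The weighted
arithmetic--geometric mean inequality
$x^\theta z^{1-\theta}\le\theta x+(1-\theta)z$ yields
\begin{equation}\label{eq:key}
\frac{M_t(\eta_t)}{M_{t-1}(\eta_t)}
=\bigg(\sum_Yq_t(Y)e^{-\eta_t\lh_t(Y)}\bigg)^{\theta}e^{\beta y_t}
\le\theta\sum_Yq_t(Y)e^{-\eta_t\lh_t(Y)}+(1-\theta)e^{\beta y_t/(1-\theta)}.
\end{equation}
By Lemma~\ref{lem:basic}, $y_t$ is the sum of $c_t\in[-1,1]$ and a term with
conditional mean zero and conditional variance at most $1/\eta_t$. Thus
$\E_t[y_t]=\sum_Yp_t(Y)\ell_t(Y)$, and $\E_t[y_t^2]\le v_t$ by the
Cauchy--Schwarz inequality. Moreover, $|\eta_t\lh_t(Y)|\le1$ and
$|\beta y_t|\le\beta(2+1/\eta_t)\le3\theta\le1-\theta$. We can therefore apply
Eq.~\eqref{eq:exp} to each exponential on the right of Eq.~\eqref{eq:key}, and
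Lemma~\ref{lem:basic} gives
\begin{align*}
\E_t\bigg[\frac{M_t(\eta_t)}{M_{t-1}(\eta_t)}\bigg]
&\le1+\beta\sum_Y\big(p_t(Y)-q_t(Y)\big)\ell_t(Y)
+\beta\,\frac{(e-2)r\eta_t}{1-\gamma_t}+\frac{e-2}{1-\theta}\,\beta^2v_t\\
&\le1+\beta a_t+\beta^2v_t\le e^{\beta a_t+\beta^2v_t},
\end{align*}
where the second inequality uses $p_t-q_t=\gamma_t(u-q_t)$ and
$e-2<3/4\le1-\theta$.

Power means are non-decreasing in the exponent, and so
$M_{t-1}(\eta_t)\le M_{t-1}(\eta_{t-1})$ for $t\ge2$. Starting from
$M_0\equiv1$, induction on $t$ gives
\[
\E[M_T(\eta_T)]\le\exp\Big(\beta\sum_{t=1}^Ta_t+\beta^2V_T\Big).
\]
Keeping only the term $Y=X$ in the potential, we have
$M_T(\eta_T)\ge K^{-\beta/\eta_T}e^{\beta\reg_T(X)}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:highprob} and~\ref{thm:highprobdetail}]
Let $\Lambda:=\ln(K/\delta)$, and define $\beta\le\eta_T/4$ by
$1/\beta=\sqrt{V_T/\Lambda}+4/\eta_T$. By Lemma~\ref{lem:main} and Markov's
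inequality, each $\reg_T(X)$ exceeds $A_T+\beta V_T+\Lambda/\beta$ with
probability at most $e^{-\Lambda}=\delta/K$. By the union bound, with
probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\reg_T\le A_T+\beta V_T+\frac{\Lambda}{\beta}
\le\sum_{t=1}^Ta_t+2\sqrt{V_T\Lambda}+\frac{5\Lambda}{\eta_T}.
\end{equation}
It remains to substitute $\alpha=3$, for which $1/\eta_t=2\kappa t^{1/3}$ and
\[
\sum_{t=1}^T\gamma_t\le\frac34T^{2/3},\qquad
\sum_{t=1}^T\gamma_t^2\le\frac34T^{1/3},\qquad
V_T=\frac32\kappa T^{4/3}+O(T^{7/6}).
\]
With these values, Eqs.~\eqref{eq:a} and~\eqref{eq:tail} give
Theorem~\ref{thm:highprobdetail}.

For Theorem~\ref{thm:highprob}, we use $a_t\le4\gamma_t$ and $v_t\le4/\eta_T$ to
bound the three terms on the right of Eq.~\eqref{eq:tail} by $3T^{2/3}$,
$\sqrt{32\kappa\Lambda}\,T^{2/3}$, and $10\kappa\Lambda T^{1/3}$. Since
$\reg_T\le2T$ always holds, the last term may be replaced with
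$\min\{2T,10\kappa\Lambda T^{1/3}\}\le\sqrt{20\kappa\Lambda}\,T^{2/3}$. Finally,
$\sqrt{32}+\sqrt{20}<11$.
\end{proof}

\noindent{\bf Remark}: Although~\cite[Theorem~5]{sakaue} is stated with $7$
under the square root, the calculations in~\cite{braun,sakaue} give $3$. Our
proof also gives $3$ if we take $1/\beta=\sqrt{V_T/(2\Lambda)}+4/\eta_T$. Indeed,
for fixed $\Fl$ and $\delta$ we have $\beta=O(T^{-2/3})$, so that $\theta$ and
the last exponent in Eq.~\eqref{eq:key} are $O(T^{-1/3})$ uniformly in $t\le T$.
Using Taylor's bound $e^x\le1+x+e^{|x|}x^2/2$ for that exponential replaces
$V_T$ with $(1/2+O(T^{-1/3}))V_T$ in Lemma~\ref{lem:main}. This turns $6$ into
$3$ in Theorem~\ref{thm:highprobdetail}.

\section{Proof for the expected regret bound}\label{sec:expect}

The detailed version of Theorem~\ref{thm:expect} is given below. Since $r\le d$,
it implies~\cite[Theorem~6]{sakaue}.

\begin{thm}\label{thm:expectdetail}
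For any $X\in\Fl$, \combwm$(\alpha=2,\Fl)$ satisfies
\[
\E[\reg_T(X)]\le\bigg(\frac{2L^2\ln K}{\lambda}
+\frac{(e-2)r\lambda}{L^2}+2\bigg)\sqrt{T}+\frac{1+\ln T}{2}.
\]
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:expect} and~\ref{thm:expectdetail}]
Lemma~\ref{lem:main} and Jensen's inequality give
$\E[\reg_T(X)]\le A_T+\beta V_T$. Letting $\beta\to0$, we obtain
$\E[\reg_T(X)]\le A_T$. For $\alpha=2$ we have $1/\eta_T=2\kappa\sqrt{T}$,
$\sum_{t\le T}\gamma_t\le\sqrt{T}$, and
$\sum_{t\le T}\gamma_t^2\le(1+\ln T)/4$, and so the two inequalities in
Eq.~\eqref{eq:a} give the two bounds. If the adversary is oblivious, we
condition on the loss sequence and take $X$ to be a best super arm for it, so
that $\reg_T=\reg_T(X)$.
\end{proof}

\section{Conclusion}

We derived both regret guarantees of \combwm\ from one bound on the exponential
moment of the regret. Beyond the standard moments of the loss estimates, that
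bound uses only inequalities between means and a quadratic estimate of $e^x$. As
we did not alter the algorithm, the results apply as they stand to its
implementation on decision diagrams in~\cite{sakaue}.

\newpage
\begin{center}
\textbf{\large Supplementary material}
\end{center}
\appendix
\renewcommand{\thesection}{S\arabic{section}}

We here show that the last sentence of Theorem~\ref{thm:expect} cannot be
extended to adaptive adversaries.

\section{Expected regret against adaptive adversaries}

Dani and Hayes~\cite[Remark~1.3 and Section~8]{dani} showed that $\E[\reg_T]$
can be much larger than $\max_X\E[\reg_T(X)]$ for Exp3 with fixed rates. We
follow their idea, which is to keep the probability of one arm so small that the
estimate of its cumulative loss becomes inaccurate.

\begin{thm}\label{thm:adaptive}
For any fixed $\Fl$, \combwm$(\alpha=2,\Fl)$ satisfies $\E[\reg_T]=O(T^{3/4})$.
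For $\Fl=\{\{1\},\{2\}\}$, there are adaptive adversaries, one for each $T$,
against which $\E[\reg_T]=\Omega(T^{3/4})$.
\end{thm}

\begin{proof}
Since $e^{\beta\reg_T}\le\sum_Ye^{\beta\reg_T(Y)}$, Lemma~\ref{lem:main} and
Jensen's inequality give $\E[\reg_T]\le A_T+\beta V_T+(\ln K)/\beta$. As
$A_T=O(\sqrt{T})$ and $V_T=O(T^{3/2})$, the choice $\beta=\eta_TT^{-1/4}/4$
proves the upper bound.

For the lower bound, we have $\kappa=2$ and $\eta_t=\gamma_t/2=1/(4\sqrt{t})$.
Let
\[
b:=1/\eta_T=4\sqrt{T},\qquad h:=b(1+\ln b),\qquad
\pi_t:=p_t(\{1\}),\qquad H_t:=\sum_{s\le t}\lh_{s,1}.
\]
The adversary always sets $\ell_{t,2}=0$. It sets $\ell_{t,1}=1$ if
$H_{t-1}\le h$, and $\ell_{t,1}=-1$ otherwise. Then $\lh_{t,2}=0$, while
$\lh_{t,1}$ equals $\ell_{t,1}/\pi_t$ if $X_t=\{1\}$ and $0$ otherwise. By
Eq.~\eqref{eq:q},
\[
\eta_t\le\pi_t\le\eta_t+e^{-\eta_tH_{t-1}}.
\]
Hence, for $t\le T$, the sum $H_t$ moves in steps of size at most $b$, upward
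when it is at most $h$ and downward otherwise. It therefore never exceeds $h+b$,
and once it has exceeded $h$ it never falls below $h-b=b\ln b$. Let $\tau$ be
the first $t\le T$ with $H_t>h$, or $T$ if there is none. For $\tau<t\le T$ we
obtain $\pi_t\le\eta_t+1/b\le1/(2\sqrt{t})$.

The estimation error $N_t:=H_t-\sum_{s\le t}\ell_{s,1}$ is a martingale with
mean zero, and $N_\tau=H_\tau-\tau$. Optional stopping gives
$\E[\tau]=\E[H_\tau]\le h+b$, and thus
$\sum_{t\le T}\E|c_t|=\sum_{t\le T}\E[\pi_t]\le h+b+\sqrt{T}$. Since
$\reg_T=\sum_{t\le T}c_t+\max\{0,N_T-H_T\}$ and $H_T\le h+b$, it follows that
\[
\E[\reg_T]\ge\E[\max\{0,N_T\}]-2(h+b)-\sqrt{T}
=\tfrac12\E|N_T|-O(\sqrt{T}\ln T).
\]

It remains to bound $\E|N_T|$ from below. The increments $\xi_t:=N_t-N_{t-1}$
satisfy $|\xi_t|\le b$ and $\E_t[\xi_t^2]=1/\pi_t-1\le b$. For $t>\tau$ we also
have $\E_t[\xi_t^2]\ge\sqrt{t}$, and so
\[
\E[N_T^2]\ge\sum_{t=1}^T\sqrt{t}-\sqrt{T}\,\E[\tau]=\Omega(T^{3/2}).
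\]
Expanding $(N_{t-1}+\xi_t)^4$ and using
$4N_{t-1}\xi_t^3\le2N_{t-1}^2\xi_t^2+2\xi_t^4$, we get
$\E_t[N_t^4]\le N_{t-1}^4+8bN_{t-1}^2+3b^3$. Together with
$\E[N_{t-1}^2]\le bT$, this gives $\E[N_T^4]\le8b^2T^2+3b^3T=O(T^3)$. By
H{\"o}lder's inequality,
\[
\E|N_T|\ge\frac{\E[N_T^2]^{3/2}}{\E[N_T^4]^{1/2}}=\Omega(T^{3/4}),
\]
which completes the proof.
\end{proof}

\end{document}
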